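\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf The inverse nonsmooth Herglotz problem\\ for convex billiards with rate-independent impacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine which impact laws of a convex billiard can be derived from the nonsmooth Herglotz principle. A particle moves freely, or with linear friction, in a smooth strongly convex table in $\RR^n$, $n\geq2$. The impact law is only assumed to be homogeneous of degree one in the velocity. The unknown Lagrangian may depend on time and on the action. It is smooth and strongly convex at nonzero velocities, and either Lipschitz in the action or superlinear with a globally defined action. We prove that exactly three families of laws occur: the reflections of Minkowski norms, of Funk metrics and of reverse Funk metrics. The laws of the third family are dissipative, so the principle does produce inelastic collisions, although never Newton's. We also show that a table carries a dissipative law of this kind with equal angles of incidence and reflection if and only if it is an ellipsoid.
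\end{abstract}

\section{Introduction}

A mechanical system with collisions is specified by a differential equation, which governs the flights, and by an impact law, which gives the velocity after each collision. For conservative systems, both follow from the nonsmooth Hamilton principle of Fetecau, Marsden, Ortiz and West \cite{FMOW}. Certain damped flights can be described variationally as well, if one follows Herglotz \cite{Herglotz} and lets the Lagrangian depend on the action. L\'opez-Gord\'on, Colombo and de Le\'on \cite{LCL} combined these ideas into a nonsmooth Herglotz principle. Their aim was to obtain the impact law from the Lagrangian, instead of postulating a phenomenological rule such as Newton's law of restitution \cite{Brogliato}. However, in their examples, the circular and elliptical billiards, the resulting law is the elastic one. In related work on contact Lagrangian systems, restitution enters as an additional datum \cite{CLL}.

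One would like to know whether this is a limitation of the principle or only of the Lagrangian that was chosen. The same flights are extremals of many Lagrangians, and the energy that the principle preserves at a collision need not be the kinetic energy. We are thus led to an inverse problem: given the flights, find all impact laws that some Lagrangian produces together with them. For smooth dynamics the inverse problem is classical \cite{Douglas,Sarlet}, and its action-dependent version was studied in \cite{LGL}. We do not know of an earlier classification in the presence of impacts.

In this paper we solve the problem for strongly convex billiards with linear friction, in every dimension $n\geq2$. We consider all \emph{rate-independent} laws, that is, laws homogeneous of degree one in the velocity, and the convex Lagrangians of Definition~\ref{def:adm}. By Theorem~\ref{thm:main}, the variational laws are precisely the reflections of Minkowski norms and of the Funk and reverse Funk metrics of a convex body $K$ surrounding the table. This has the following consequences.
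\begin{itemize}
\item Dissipative variational laws exist on every such table, one for each body $K$. They come from explicit autonomous action-dependent Lagrangians, which are necessarily singular at zero velocity. Without friction, their speed decays like $1/t$.
\item No inelastic law of Newton's type is variational, even if the coefficient of restitution depends on the point and on the direction of incidence.
\item Unless the table is a ball, the only variational law that depends isotropically on the velocity and the normal is the elastic one.
\item A dissipative variational law that keeps the mirror direction exists if and only if the table is an ellipsoid (Theorem~\ref{thm:ellipsoid}).
\end{itemize}

As maps on unparametrized lines, Finsler and Minkowski billiards were introduced by Gutkin and Tabachnikov \cite{GT}, and Funk billiards were studied by Faifman \cite{Faifman}. Here the flights are prescribed as functions of time, which is what makes the reverse Funk reflection inelastic. The main work is to prove that no other law occurs. For this we adapt Halpern's estimate for nearly tangent trajectories \cite{Halpern}, and Hopf's idea of integrating a Riccati equation over phase space \cite{Hopf}, which Bialy brought to billiards \cite{Bialy}. In the plane that integral carries no information, and we use a Poincar\'e--Bendixson argument instead.

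Section~\ref{sec:problem} formulates the problem, states the classification and constructs the Lagrangians. Section~\ref{sec:proof} proves that the list is complete. Section~\ref{sec:case} treats Newton's law and the circular and elliptical billiards. Section~\ref{sec:hybrid} describes the dissipative laws as hybrid contact systems, and Section~\ref{sec:end} lists some open questions.

\section{Inverse problem for the nonsmooth Herglotz principle}\label{sec:problem}

\subsection{Variational impact laws}

A convex body is called \emph{strongly convex} if its boundary is $C^\infty$ and has positive definite second fundamental form. Fix such a body $C\subset\RR^n$, $n\geq 2$, and a friction coefficient $\gamma\geq0$. For $x\in\partial C$, let $\nu=\nu(x)$ be the outer unit normal and let $T_x=\nu^\perp$. A vector $v$ is \emph{incoming} at $x$ if $v\cdot\nu>0$, and \emph{outgoing} if $v\cdot\nu<0$. An \emph{impact} is a pair $(x,v)$ with $v$ incoming. We identify vectors with covectors and write partial derivatives as subscripts.

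\begin{definition}
An \emph{impact law} is a map $\Delta$ that assigns an outgoing vector $\Delta(x,v)$ to each impact and satisfies $\Delta(x,\lambda v)=\lambda\Delta(x,v)$ for $\lambda>0$. A \emph{flight} is a nonconstant solution of $\ddot q=-\gamma\dot q$ in $C$. A \emph{motion} is a sequence of flights joined by the rule $v^+=\Delta(x,v^-)$.
\end{definition}

Thus all our laws are rate-independent. No regularity or invertibility of $\Delta$ is assumed.

For a Lagrangian $L(t,q,v,z)$, put $p=L_v$, $E=p\cdot v-L$ and $W=L_{vv}$. The nonsmooth Herglotz principle \cite[Theorem~1]{LCL} gives the equations
\begin{equation}\label{eq:herglotz}
\dot z=L,\qquad \dot p=L_q+L_z\,p
\end{equation}
between impacts. At an impact, the action $z$ is continuous and
\begin{equation}\label{eq:impact}
p^+|_{T_x}=p^-|_{T_x},\qquad E^+=E^- .
\end{equation}
We use these same equations when $L$ depends on time.

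\begin{definition}\label{def:adm}
A smooth function $L$ on $\RR\times C\times(\RR^n\setminus\{0\})\times\RR$ is an \emph{admissible Lagrangian} if $W$ is positive definite and at least one of the following holds:
\begin{itemize}
\item[(a)] $L_z$ is bounded, uniformly in $z$, when $(t,q,v)$ ranges over a compact set;
\item[(b)] $L(t,q,\lambda v,z)/\lambda\to\infty$ as $\lambda\to\infty$, and the solutions of $\dot z=L$ along a flight do not blow up in finite time, forwards or backwards.
\end{itemize}
The law $\Delta$ is \emph{variational} if there is an admissible $L$ such that every flight satisfies \eqref{eq:herglotz} for every initial action, and $v^+=\Delta(x,v^-)$ satisfies \eqref{eq:impact} for every impact and all $t,z$.
\end{definition}

Condition (a) also prevents the action from blowing up. The usual hypotheses for the smooth Herglotz problem require both a bound on $L_z$ and superlinearity \cite{CCJWY}.

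\subsection{Minkowski and Funk laws}

A \emph{Minkowski norm} is the gauge $F(v)$ of a strongly convex body with the origin in its interior. It need not be even. If $K$ is a strongly convex body containing $C$ in its interior, its \emph{Funk metric} $F_K>0$ is defined by
\[
q+\frac{v}{F_K(q,v)}\in\partial K,
\]
and its \emph{reverse Funk metric} is $F_K(q,-v)$. Differentiating the definition gives Okada's equation \cite{Okada}
\begin{equation}\label{eq:okada}
F_q=\alpha FF_v ,
\end{equation}
with $\alpha=1$ for Funk metrics and $\alpha=-1$ for reverse Funk metrics. Minkowski norms satisfy it with $\alpha=0$.

In each case, the \emph{law of $F$} sends $v^-$ to the outgoing vector $v^+$ with
\begin{equation}\label{eq:Flaw}
F(x,v^+)=F(x,v^-),\qquad F_v(x,v^+)-F_v(x,v^-)\in\RR\nu .
\end{equation}
There is exactly one such vector. Indeed, $F_v(x,v)$ is the point of the dual unit sphere whose outer normal has the direction of $v$, and the line $F_v(x,v^-)+\RR\nu$ meets that sphere in exactly one other point.

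For a reverse Funk metric, \eqref{eq:Flaw} has a simple meaning. Extend the incoming and outgoing velocities backwards from $x$ as uniform motions. They must leave $\partial K$ at the same instant, and the tangent hyperplanes of $K$ at the two points of departure must have the same intersection with $x+T_x$.

\begin{theorem}[Classification of variational impact laws]\label{thm:main}
Let $C\subset\RR^n$, $n\geq2$, be strongly convex, and let $\gamma\geq0$. A rate-independent impact law is variational, in the sense of Definition~\ref{def:adm}, if and only if it is the law of
\begin{enumerate}
\item a Minkowski norm, or
\item the Funk metric of a strongly convex body $K$ with $C\subset\operatorname{int}K$, or
\item the reverse Funk metric of such a body.
\end{enumerate}
The three families are disjoint. The law determines the norm up to a constant factor, and it determines $K$.
\end{theorem}

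We shall use the time variable $\tilde t=(1-e^{-\gamma t})/\gamma$, with $\tilde t=t$ if $\gamma=0$.

\begin{proof}[Proof that these laws are variational]
By \eqref{eq:okada} and homogeneity, along a flight we have
\begin{equation}\label{eq:Fdot}
\dot F=\alpha F^2-\gamma F,\qquad \frac{\dd}{\dd t}F_v=F_q .
\end{equation}
Let $L=\Lambda(t,F)-\delta z$, where $\delta$ is a constant and $\Lambda_F,\Lambda_{FF}>0$. Then $L$ is admissible, $p=\Lambda_FF_v$, and $E$ is a function of $(t,F,z)$. Hence \eqref{eq:Flaw} implies \eqref{eq:impact}. By \eqref{eq:Fdot}, the second equation of \eqref{eq:herglotz} reduces to
\begin{equation}\label{eq:Lambda}
\frac{\dd}{\dd t}\Lambda_F=-\delta\Lambda_F .
\end{equation}
The first equation of \eqref{eq:Fdot} shows that $\alpha\tilde t+e^{-\gamma t}/F$ is constant along flights. It therefore suffices to take $\delta=0$ and $\Lambda_F=\exp(-\alpha\tilde t-e^{-\gamma t}/F)$.
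\end{proof}

\section{Helmholtz conditions and rigidity for systems with impacts}\label{sec:proof}

In this section we prove the rest of Theorem~\ref{thm:main}. Let $\Delta$ be variational, with Lagrangian $L$.

Use $\tilde t$ as time and $e^{\gamma t}L(t,q,e^{-\gamma t}v,z)$ as Lagrangian. This preserves \eqref{eq:herglotz}, \eqref{eq:impact} and the conditions of Definition~\ref{def:adm}. By homogeneity, it does not change $\Delta$. We may thus assume throughout the section that $\gamma=0$ and that $L$ is defined for $t$ in an open interval containing $(-\infty,0]$.

\subsection{Regularity of the impact law}

\begin{lemma}\label{lem:reg}
The map $\Delta$ is smooth, and $\Delta(x,\cdot)$ is a diffeomorphism from the incoming onto the outgoing half-space. For unit incoming vectors $u$, with $\theta=u\cdot\nu$, we have uniformly
\begin{equation}\label{eq:graze}
\Delta(x,u)=u+O(\theta),\qquad \Delta(x,u)\cdot\nu=-\theta+O(\theta^2).
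\end{equation}
There is $c>0$ such that a motion with speed $s$ at time $t_0$ extends, with finitely many impacts, to $|t-t_0|\leq c/s$.
\end{lemma}

\begin{proof}
Fix $t=z=0$, and let $\Pi_x(v)=(p|_{T_x},E)$. Its differential $w\mapsto((Ww)|_{T_x},\,v\cdot Ww)$ is invertible when $v\notin T_x$. Suppose that $a\neq b$ lie in the same open half-space and that $\Pi_x(a)=\Pi_x(b)$, so that $p(a)-p(b)=\lambda\nu$. Strict convexity on the segment $[a,b]$ and equality of the energies give
\[
0<L(a)-L(b)-p(b)\cdot(a-b)=\lambda\,\nu\cdot a .
\]
Exchanging $a$ and $b$ gives $\lambda\,\nu\cdot b<0$, a contradiction. So $\Pi_x$ is an injective local diffeomorphism on each half-space. By \eqref{eq:impact}, $\Delta$ is smooth and $\Delta(x,\cdot)$ is an injective local diffeomorphism.

Near a unit vector of $T_x$, the energy is a strongly convex function of $p$, and its derivative in the direction $\nu$ is $v\cdot\nu$. Suppose that this derivative has a small value $\theta>0$ at a point of a line parallel to $\nu$. Then the energy takes the same value at a second point of the line, at distance $O(\theta)$, where the derivative is $-\theta+O(\theta^2)$. By injectivity, this point corresponds to $\Delta(x,u)$. Compactness now gives \eqref{eq:graze}. In particular, the map induced by $\Delta(x,\cdot)$ between the open hemispheres of directions is proper, hence onto.

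Since $C$ is strongly convex, the values of $|u\cdot\nu|$ at the two ends of a chord with direction $u$ and length $l$ are comparable to $l$, and their ratio is $e^{O(l)}$. Along a motion, let $\theta_k$ be the value of $\theta$ at the $k$th impact, and let $l_k$ be the length of the next chord. By \eqref{eq:graze}, $l_k$ is comparable to $\theta_k$, and the logarithms of $\theta$ and of the speed change by $O(l_k)$ from one impact to the next. If $\sum l_k$ were finite, in either direction of time, then $\theta_k$ and hence $l_k$ would stay away from zero, which is absurd. So the particle covers a unit length with finitely many impacts, and meanwhile its speed changes by a bounded factor. This proves the last assertion.
\end{proof}

\subsection{Helmholtz conditions at an impact}

Define
\[
m=v\cdot Wv>0,\qquad \omega=\frac{Wv}{m}=\frac{E_v}{m},\qquad X=\partial_t+v\cdot\partial_q+L\,\partial_z .
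\]
Note that $\omega\cdot v=1$. At an impact, let $D=\Delta_v\colon\RR^n\to\RR^n$ and $B=\Delta_x\colon T_x\to\RR^n$. Superscripts $-$ and $+$ denote evaluation at $v$ and at $\Delta(x,v)$.

\begin{lemma}\label{lem:helm}
We have $XW=L_zW$, so that $Xm=L_zm$ and $X\omega=0$. At every impact,
\begin{equation}\label{eq:system}
\omega^+\circ D=\omega^-,\qquad \omega^+\circ B=0,\qquad \omega^+-\omega^-\in\RR\nu,\qquad \omega^-\cdot v=1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:herglotz}, the identity $Xp_i=L_{q^i}+L_zp_i$ holds everywhere. Differentiate it with respect to $v^j$. The symmetric and skew-symmetric parts of the result are
\[
XW=L_zW,\qquad \partial_{q^j}p_i-\partial_{q^i}p_j=p_i\,\partial_zp_j-p_j\,\partial_zp_i .
\]
Contracting the second equation with $v^i$ and using \eqref{eq:herglotz} again, we obtain
\[
E_q=-p_t+E\,p_z-E_z\,p .
\]
Since \eqref{eq:impact} holds for all $t$ and $z$, it follows that $E_q^+=E_q^-$ on $T_x$.

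Differentiating $E^+=E^-$ with respect to $x$ now gives $E_v^+\circ B=0$. Differentiating it with respect to $v$ gives $E_v^+\circ D=E_v^-$. As $Dv=v^+$ by homogeneity, we get $m^+=m^-$. Finally, the derivative of $p^+-p^-\in\RR\nu$ along the ray through $v$ is $W^+v^+-W^-v^-\in\RR\nu$. Dividing by $m$ yields \eqref{eq:system}.
\end{proof}

The system \eqref{eq:system} involves only $\Delta$. By homogeneity, the covector field $(q,v)\mapsto\lambda\,\omega(t,q,\lambda v,z)$ solves it for every choice of $t$, $z$ and $\lambda>0$. Call an impact \emph{active} if $\omega^+\neq\omega^-$ for at least one such choice. The active impacts form an open set, invariant under rescaling of $v$.

\begin{lemma}\label{lem:unique}
\begin{enumerate}
\item At a dense subset of the active impacts, \eqref{eq:system} has only one solution $(\omega^-,\omega^+)$.
\item Every motion, when continued backwards, has an active impact before any given instant.
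\item The covector $\omega$ does not depend on $t$ or $z$, and it is homogeneous of degree $-1$ in $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take an active impact $(x_0,v)$ near which $B$ has constant rank $k$. Such impacts are dense among the active ones. By the constant rank theorem, the local image of $(x,w)\mapsto(w,\Delta(x,w))$ is a submanifold. The fibre through $(x_0,v)$ has the form $Y\times\{v\}$, where $Y\subset\partial C$ has dimension $n-1-k$. The space
\[
N=\{(a,b)\in\RR^n\times\RR^n:\ b\circ D=a,\ b\circ B=0\}
\]
is, up to the sign of $a$, the conormal space of the image. Hence it has dimension $n-k$ and is the same at all points of the fibre.

Consider the linear map $N\to\RR^n$, $(a,b)\mapsto b-a$. Its image contains $\nu(x)$ for all $x\in Y$ near $x_0$, because these impacts are active. Since the Gauss map is an immersion, these normals span a space of dimension at least $n-k$. The linear map is therefore injective, and the preimage of $\RR\nu(x_0)$ is a line. The equation $a\cdot v=1$ selects one point of it.

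2. Suppose that all impacts before some instant are inactive. Number the earlier chords backwards. Let $q_i$ be the midpoint and $u_i$ the unit direction of the $i$th chord. The covectors $\omega_i=\omega(0,q_i,u_i,0)$ are bounded in norm by some constant $A$.

Follow backwards the motion and the action that start at $(t,q,v,z)=(0,q_i,u_i,0)$. Along them $\omega$ is constant, so $\omega_i\cdot\dot q=1$. By Lemma~\ref{lem:reg}, it takes time at least $c$ to reach $q_j$ when $j$ is large. Thus, for every $i$, we have $|q_i-q_j|\geq c/A$ for all large $j$. This contradicts the compactness of $C$.

3. By part 1 and continuity, $\lambda\,\omega(t,x,\lambda v,z)$ is independent of $(t,z,\lambda)$ at every active impact. Given a state with $q\in\operatorname{int}C$, follow it back to an active impact. The covector at the given state is obtained from the one at that impact by the rules $X\omega=0$ and $\omega^+=\omega^-\circ D^{-1}$. These rules do not involve $(t,z,\lambda)$. The claim extends to $\partial C$ by continuity.
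\end{proof}

\subsection{Construction of a Finsler metric}

For fixed $q$, regard $\omega$ as a $1$-form on $\RR^n\setminus\{0\}$. It is a multiple of $\dd E$, so $\omega\wedge\dd\omega=0$. It is also invariant under dilations and equals $1$ on the Euler field, so the contraction of $\dd\omega$ with that field vanishes. Contracting $\omega\wedge\dd\omega=0$ then gives $\dd\omega=0$.

This form is exact. For $n\geq3$ this is automatic. For $n=2$, an integral curve of $\ker\omega$ returns to its initial ray after one turn. It returns to its initial point, because $E$ is constant along it and strictly increasing along rays. So the period of $\omega$ vanishes.

We can therefore write
\[
\omega=\partial_v\log F,
\]
where $F(q,v)>0$ is smooth on $C\times(\RR^n\setminus\{0\})$ and homogeneous of degree one. The level sets of $F(q,\cdot)$ are connected, so $E=\mathcal E(t,q,F,z)$ and $m=F\mathcal E_F>0$. Hence \eqref{eq:impact} and \eqref{eq:system} show that $\Delta$ satisfies \eqref{eq:Flaw}. It remains to identify $F$.

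Put
\[
\psi=v\cdot\partial_q\log F,\qquad Q=\frac{F_{vv}}F=\omega_v+\omega\otimes\omega,\qquad \Psi=\psi_{vv}.
\]
The equation $X\omega=0$ now reads $(v\cdot\partial_q)\omega=0$. It gives
\begin{equation}\label{eq:psi}
\psi_v=\partial_q\log F,\qquad \Psi=\omega_q .
\end{equation}
Its derivatives with respect to $v$ and $q$ show that, along flights,
\begin{equation}\label{eq:flight}
\dot Q=-\Psi,\qquad \dot\Psi=0 .
\end{equation}

The symmetric forms $Q$ and $\Psi$ annihilate $v$, and we regard them as forms on $\RR^n/\RR v$. At an impact, both quotients $\RR^n/\RR v^\pm$ are identified with $T_x$, and $D$ induces an automorphism $M$ of $T_x$.

Differentiating $F^+=F^-$ with respect to $x$, and using \eqref{eq:system} and \eqref{eq:psi}, we find that $\psi_v^+=\psi_v^-$ on $T_x$. Also $F_v^+=F_v^-$ on $T_x$. The derivatives of these two relations with respect to $v$ give
\begin{equation}\label{eq:jump}
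Q^-=Q^+M,\qquad \Psi^-=\Psi^+M\qquad\text{on }T_x .
\end{equation}
In the same way, \eqref{eq:impact} and \eqref{eq:system} give $G^-=G^+M$ for the form $G=W-m\,\omega\otimes\omega$, which is positive definite on $\RR^n/\RR v$. Consequently, the eigenvalues of $M$ are real and positive.

The energy of a convex Lagrangian need not have convex level sets, so the positivity of $Q$ has to be proved.

\begin{lemma}\label{lem:alt}
For each $q$, either $Q(q,v)\geq0$ for all $v$, or $\Psi(q,\cdot)$ is a constant multiple of $F_{vv}(q,\cdot)$.
\end{lemma}

\begin{proof}
Fix $q$ and $t=0$, and write $r$ for the value of $F$. Let $\Lambda(r,z)$ solve $r\Lambda_r-\Lambda=\mathcal E$ with $\Lambda(1,z)=0$. Then $J=L-\Lambda(F,z)$ is homogeneous of degree one in $v$, it agrees with $L$ on $\{F=1\}$, and $m=r^2\Lambda_{rr}$.

Regard $m$ as a function of $(t,q,r,z)$, and write $[a,b]=ab_z-a_zb$. At $v=ru$ with $F(u)=1$, the equation $Xm=L_zm$ becomes
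\begin{equation}\label{eq:transport}
u\cdot m_q+rm_r\,\psi(u)+[J(u),m]=-\frac{m_t+[\Lambda,m]}{r}\,F(u).
\end{equation}
For fixed $(r,z)$, both sides are homogeneous in $u$, so this holds for all $u\neq0$.

Let $w\not\equiv0$ be a smooth compactly supported vector field on $\RR^n\setminus\{0\}$, tangent to the level sets of $F$. Put $\langle f\rangle_w=\int f_{vv}(w,w)\,\dd v$. The positivity of $W$ and the homogeneity of $F$ and $J$ give
\begin{equation}\label{eq:pos}
\Lambda_r(r,z)\langle F\rangle_w+\langle J\rangle_w>0\qquad\text{for all } r>0,\ z\in\RR.
\end{equation}
Consider finitely many such fields $w_i$ for which the numbers $\langle F\rangle_{w_i}$ have sum zero but do not all vanish. Let $A>0$ be the sum of the positive ones, and set
\[
j(z)=\sum_i\langle J\rangle_{w_i},\qquad b=\sum_i\langle\psi\rangle_{w_i}.
\]
We claim that $b=0$.

Add the inequalities \eqref{eq:pos}, using one value of $r$ for the positive terms and another for the rest. This gives $j>A(\Lambda_r(r_2,z)-\Lambda_r(r_1,z))$ for all $r_1,r_2$, and therefore
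\begin{equation}\label{eq:bound}
0<A\int_0^\infty\frac{m(r,z)}{r^2}\,\dd r\leq j(z).
\end{equation}
In case (b) of Definition~\ref{def:adm} this is impossible, because $\Lambda_r\to\infty$. In case (a), integration by parts shows that $j$ is Lipschitz. Thus $\zeta=\int_0^z\dd z/j$ is a coordinate with range $\RR$. By \eqref{eq:transport} we have $b\,rm_r+[j,m]=0$. So the function $g=m/j$ satisfies $g_\zeta+b\,rg_r=0$, that is, $g(r,\zeta)=g(e^{-b\zeta}r,0)$. Then \eqref{eq:bound} says that
\[
0<e^{-b\zeta}\int_0^\infty\frac{g(r,0)}{r^2}\,\dd r\leq\frac1A\qquad\text{for all }\zeta\in\RR,
\]
which forces $b=0$.

Now suppose that $Q(q,\cdot)$ takes a negative value. It is positive definite at a point of $\{F=1\}$ farthest from the origin. Hence there are fields with $\langle F\rangle_{w_1}=-1$ and $\langle F\rangle_{w_2}=1$. The claim gives $\langle\psi\rangle_{w_1}=-\langle\psi\rangle_{w_2}$. Applied to an arbitrary $w$ together with suitable multiples of $w_1$ and $w_2$, it then gives $\langle\psi\rangle_w=\langle\psi\rangle_{w_2}\langle F\rangle_w$. Thus $\Psi=\langle\psi\rangle_{w_2}F_{vv}$.
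\end{proof}

\begin{lemma}\label{lem:convex}
The form $Q$ is positive definite on $\RR^n/\RR v$ when $q\in\operatorname{int}C$, and on both sides of every impact.
\end{lemma}

\begin{proof}
We first show that, at an interior point, $Q\xi=0$ implies $\Psi\xi=0$. This is clear on the closed set of points $q$ where the second alternative of Lemma~\ref{lem:alt} holds. Near any other point we have $Q\geq0$, so \eqref{eq:flight} gives $Q-t\Psi\geq0$ for small $t$ of both signs. Then $\Psi(\xi,\xi)=0$. So $\xi$ lies in the kernel of each of these semidefinite forms, and $\Psi\xi=0$.

Suppose that $Q$ is degenerate at an interior state. By \eqref{eq:flight}, $Q$ and $\Psi$ have a common null vector along the whole chord. At the impact where the chord begins, represent it by $\xi\in T_x\setminus\{0\}$. By \eqref{eq:jump} and symmetry, $\xi$ is also a null vector of $Q^-$ and $\Psi^-$. Hence the degeneracy passes to all earlier chords.

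At any of these impacts, write $\omega^+-\omega^-=\mu\nu$. Differentiate with respect to $x$ in the direction $\xi$, and evaluate on $\xi$. Using \eqref{eq:system} and \eqref{eq:psi}, we get
\[
\Psi^+(\xi,\xi)+Q^+(B\xi,\xi)-\Psi^-(\xi,\xi)=\mu\;\xi\cdot\dd\nu(\xi).
\]
The left side vanishes and $\xi\cdot\dd\nu(\xi)>0$, so $\mu=0$. All earlier impacts are then inactive, contrary to Lemma~\ref{lem:unique}. Therefore $Q$ is nondegenerate on the connected set of interior states. It is positive definite at one of them, hence at all of them.

At an impact, we now know that $Q^+-t\Psi^+>0$ for small $t>0$, and that $Q^--t\Psi^->0$ for small $t<0$. Since $Q^--t\Psi^-=(Q^+-t\Psi^+)M$ and $M$ has positive eigenvalues, one of these two symmetric forms is positive definite exactly when the other is. So both are positive definite for small $t$ of either sign, and by convexity also for $t=0$.
\end{proof}

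\subsection{An integral identity and a planar argument}

Let $d=n-1$, and let $\kappa_1,\dots,\kappa_d$ be the eigenvalues of $\Psi$ relative to $Q$. They are real and homogeneous of degree one in $v$. By \eqref{eq:jump} they do not change at impacts, and by \eqref{eq:flight} they satisfy
\begin{equation}\label{eq:riccati}
\dot\kappa_i=\kappa_i^2
\end{equation}
along flights. They are finite for as long as a motion exists, whereas the solution of \eqref{eq:riccati} with $\kappa_i\neq0$ blows up at time $1/\kappa_i$. Lemma~\ref{lem:reg} therefore gives
\begin{equation}\label{eq:kbound}
|\kappa_i|\leq|v|/c .
\end{equation}

Let $\rho=\det(Q+\omega\otimes\omega)$, the determinant being taken on $\RR^n$. It is homogeneous of degree $-2n$, bounded on unit vectors and positive along motions. By \eqref{eq:flight},
\begin{equation}\label{eq:rho}
\dot\rho=-\rho\sum_i\kappa_i .
\end{equation}

For fixed $x\in\partial C$, the map $v\mapsto(FF_v|_{T_x},F^2/2)$ has Jacobian $F^{2n}\rho\,|v\cdot\nu|$. It takes equal values at $v^-$ and $v^+$, and so does $F$. Hence $\Delta(x,\cdot)$ preserves the measure $\rho\,|v\cdot\nu|\,\dd v$.

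Let $\Phi$ be a continuous symmetric function of the $\kappa_i$, positively homogeneous of degree $d$. Then $\Phi\rho\,|v\cdot\nu|\,\dd v$ is invariant under both $\Delta(x,\cdot)$ and dilations. Integrating along rays over $1\leq F\leq2$, we see that the map induced by $\Delta$ on unit directions $u$ preserves
\begin{equation}\label{eq:measure}
\Phi\rho\,|u\cdot\nu|\,\dd x\,\dd u .
\end{equation}
This signed measure is finite by \eqref{eq:kbound}. Recall also that $|u\cdot\nu|\,\dd x\,\dd u$ defines the same measure on the space of oriented chords, whichever end of the chord is used.

\begin{lemma}\label{lem:rigid}
There is a function $\alpha(q)$ such that $\psi_{vv}=\alpha(q)F_{vv}$.
\end{lemma}

\begin{proof}[Proof for $n\geq3$]
Let $\varphi(\kappa)=\kappa|\kappa|^{d-1}$ and $\Phi=\sum_i\varphi(\kappa_i)$. By \eqref{eq:riccati} and \eqref{eq:rho},
\[
\frac{\dd}{\dd t}(\Phi\rho)
=\rho\Big(d\sum_i\kappa_i\varphi(\kappa_i)-\sum_{i,j}\kappa_i\varphi(\kappa_j)\Big)
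=\rho\sum_{i<j}(\kappa_i-\kappa_j)\big(\varphi(\kappa_i)-\varphi(\kappa_j)\big)\geq0 .
\]
Integrate along each chord at unit speed, and then over all chords. The boundary terms cancel, because \eqref{eq:measure} is preserved at impacts. Since $\varphi$ is strictly increasing, all the $\kappa_i$ coincide almost everywhere, and by continuity at all interior states.

Thus $\psi_{vv}=aF_{vv}$ for a smooth function $a(q,v)$. The symmetry of third derivatives gives $a_{v^k}F_{v^iv^j}=a_{v^j}F_{v^iv^k}$. As $F_{vv}$ has rank $n-1\geq2$, it follows that $a_v=0$.
\end{proof}

\begin{proof}[Proof for $n=2$]
There is a single eigenvalue $\kappa$, and $\kappa\rho$ is constant along flights. The oriented chords form an open annulus, on which $\Delta$ induces a diffeomorphism $f$. On the invariant open set $\{\kappa\neq0\}$, formula \eqref{eq:measure} with $\Phi=|\kappa|$ defines a smooth area form $\Omega$ of finite total area, with $f^*\Omega=\pm\Omega$.

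Put $\tau=1/\kappa$. By \eqref{eq:riccati}, the point $y=q+\tau v$ depends only on the chord. Define a $1$-form on the set of chords with $\kappa\neq0$ by $\eta=\omega(q,u)\cdot\dd y$, where $u$ is the unit direction. At an impact we have $y^\pm=x+\tau v^\pm$, so
\[
\omega^\pm\cdot\dd y^\pm=\omega^\pm\cdot\dd x+\dd\tau+\tau\,\omega^\pm\cdot\dd v^\pm .
\]
By \eqref{eq:system}, the right side is the same for both signs. Consequently,
\begin{equation}\label{eq:eta}
(f^k)^*\eta=s_k\,\eta ,
\end{equation}
where $s_k$ is the speed after $k$ impacts of the motion that starts with unit speed.

We claim that $\eta=0$. Suppose that the invariant open set $U=\{\kappa>0,\ \eta\neq0\}$ is not empty. By \eqref{eq:riccati}, a motion with $\kappa>0$ has a finite future lifetime. Hence Lemma~\ref{lem:reg} gives $s_k\to\infty$ pointwise on $U$. Define a nowhere vanishing vector field $Z$ on $U$ by $\iota_Z\Omega=\eta$. By \eqref{eq:eta}, $f^k$ permutes the orbits of $Z$, and it multiplies the time element along them by $1/s_k$.

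There is an arc transverse to $Z$ that meets each orbit in at most one point. To see this, take any compact transverse arc. If some orbit meets it at two distinct points, choose two that are consecutive along that orbit. The piece of orbit and the subarc between them form a Jordan curve in the plane. Orbits cross this curve only through the subarc, and all in the same sense. So the open subarc has the required property.

Let $V$ be a compact flow box over part of this arc. Each orbit meets $V$ in at most one segment. By Egorov's theorem, $s_k\to\infty$ uniformly on a set $V'\subset V$ of positive area. The time that any orbit spends in $f^k(V')$ therefore tends to zero uniformly. By Fubini's theorem in $V$, the area of $V'\cap f^k(V')$ tends to zero. We can then find arbitrarily many iterates of $V'$ with arbitrarily small pairwise intersections. They all have the same positive area, while the total area is finite. This contradiction shows that $U$ is empty. The same argument applied to $f^{-1}$ deals with $\kappa<0$, and the claim is proved.

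On the chords through a fixed interior point $q$, the claim says that
\[
0=\dd\tau+\tau\,\omega\cdot\dd v=\tau\,\dd\log|\tau F| .
\]
Thus the continuous function $v\mapsto\kappa/F$ is locally constant wherever it is nonzero, and so it is constant. Since $\psi_{vv}=(\kappa/F)F_{vv}$, the lemma follows.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:rigid}, $\psi=\alpha(q)F+\beta(q)\cdot v$. Since $F$ is not linear in $v$, the coefficients are smooth and the identity extends to all of $C$. Equation \eqref{eq:psi} becomes
\[
\partial_q\log F=\alpha F_v+\beta .
\]
Regard $\beta$ and $F_v$ as $1$-forms in $q$. The equality of the mixed $q$-derivatives of $\log F$ gives
\[
(\dd\alpha+\alpha\beta)\wedge F_v+\dd\beta=0\qquad\text{for all }v.
\]
The differences of the values of $F_v(q,\cdot)$ span $\RR^n$. Hence $\dd\alpha+\alpha\beta=0$ and $\dd\beta=0$.

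Write $\beta=\dd b$, so that $\alpha e^b$ is constant. Replace $F$ by a suitable positive constant multiple of $e^{-b}F$. This changes neither $\omega$ nor \eqref{eq:Flaw}, and it gives \eqref{eq:okada} with $\alpha\in\{0,1,-1\}$.

If $\alpha=0$, then $F$ is a Minkowski norm by Lemma~\ref{lem:convex}. If $\alpha=\pm1$, fix $y\in\RR^n$ and put $g(q)=F(q,\alpha(y-q))$ on the connected set $C\setminus\{y\}$. Then $\dd g=\alpha(g-1)F_v$. So if $g=1$ at one point, then $g=1$ everywhere, and in particular $y\notin C$. The hypersurface $q+\alpha\{F(q,\cdot)=1\}$ is therefore independent of $q\in C$. By Lemma~\ref{lem:convex}, it bounds a strongly convex body $K$. This body contains each point of $C$ in its interior, and $F(q,v)=F_K(q,\alpha v)$.

Finally, suppose that two metrics $F$ and $F'$ from the list, with constants $\alpha$ and $\alpha'$, have the same law. Apply the results above to their Lagrangians from Section~\ref{sec:problem}. All impacts are active, so Lemma~\ref{lem:unique} shows that $\partial_v\log F=\partial_v\log F'$ at impacts, and hence everywhere. Thus $F'=a(q)F$, and \eqref{eq:okada} gives $\dd\log a=(\alpha'a-\alpha)F_v$ for all $v$. So $a$ is constant and $\alpha'a=\alpha$. This means that $\alpha'=\alpha$, and that $a=1$ unless $\alpha=0$. \hfill$\square$

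\section{Case study: billiards with inelastic impacts}\label{sec:case}

Call an impact law \emph{dissipative} if, without friction, the speed of some motion tends to zero as $t\to\infty$.

\begin{corollary}\label{cor:diss}
The dissipative variational laws are exactly the reverse Funk laws. For $\gamma=0$, all their motions satisfy
\begin{equation}\label{eq:haff}
F(t)=\frac{F(0)}{1+F(0)\,t},\qquad t\geq 0.
\end{equation}
They are produced by the autonomous Lagrangians
\begin{align}
L&=\gamma F-\gamma^2\log\Big(1+\frac F\gamma\Big)-\gamma z&&\text{if }\gamma>0,\label{eq:Lfunk}\\
L&=\int_0^Fe^{-1/r}\,\dd r-z&&\text{if }\gamma=0.\nonumber
\end{align}
No admissible Lagrangian of the form $L(q,v)$ produces them.
\end{corollary}

\begin{proof}
The function $F$ is comparable to $|v|$, is continuous at impacts and satisfies \eqref{eq:Fdot}. Together with Lemma~\ref{lem:reg}, this gives the first two assertions. In the displayed Lagrangians, $\Lambda_F$ is $\gamma F/(F+\gamma)$ and $e^{-1/F}$, respectively. These satisfy \eqref{eq:Lambda} with $\delta=\gamma$ and $\delta=1$.

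For a Lagrangian $L(q,v)$, the energy $\mathcal E(q,F)$ would be constant along flights. This would give $v\cdot\mathcal E_q=(1+\gamma)\mathcal E_F>0$ on all of $\{F=1\}$, which is impossible for a linear function of $v$.
\end{proof}

By \eqref{eq:haff}, the kinetic energy decays like $t^{-2}$, as in Haff's law for granular gases \cite{Haff}. Note also that \eqref{eq:Lfunk} equals $\frac12F^2-\gamma z+O(F^3)$. It has the same dependence on the action as the billiard Lagrangian $\frac12|v|^2-\gamma z$ of \cite{LCL}.

\subsection{Newton's law}

\begin{corollary}\label{cor:newton}
Let $\Delta$ be a variational impact law.
\begin{enumerate}
\item If $\Delta(x,v)=v-(1+e(x,v))(v\cdot\nu)\nu$ for some function $e>0$, then $e\equiv1$.
\item If its Lagrangian extends smoothly to $v=0$ with $W>0$, then $\Delta$ is the elastic reflection of a constant inner product on $\RR^n$.
\end{enumerate}
\end{corollary}

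\begin{proof}
1. For $\xi\in T_x$ we have $D\xi=\xi+(D\xi\cdot\nu)\nu$. Hence \eqref{eq:system} gives $(\omega^+\cdot\nu)(D\xi\cdot\nu)=0$. By the strong convexity of the unit ball of $F$, we have $\omega^+\cdot\nu\neq0$ on a dense set. So $\Delta\cdot\nu$ does not depend on the tangential part of $v$. By homogeneity, $e$ depends only on $x$, and \eqref{eq:graze} gives $e=1$.

2. By Lemma~\ref{lem:unique}, $\omega(q,v)=W_0v/(v\cdot W_0v)$, where $W_0$ is the value of $W$ at $v=0$. Hence $F^2$ is a quadratic form in $v$. Then $F_q$ is even and $FF_v$ is odd, so $\alpha=0$ in \eqref{eq:okada}.
\end{proof}

Let $\sigma_xv=v-2(v\cdot\nu)\nu$ denote the mirror reflection.

\begin{remark}
For a constant $e\neq1$, the obstruction is local. It needs neither convexity nor smoothness of $L$ at tangent velocities. Suppose that $L$ has invertible $W$ and satisfies \eqref{eq:herglotz} and \eqref{eq:impact} near one chord, from $x$ to $x'$ with unit direction $u$, and near its two impacts. The proof of Lemma~\ref{lem:helm} shows that $E_v\neq0$ has a constant direction along the chord, that $E_v^+\circ B=0$ and that $E_v^-=E_v^+\circ D$. For Newton's law, the image of $B$ is $(\sigma_xv^-)^\perp$. So the vectors
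\[
u+(e^{-1}-1)\big(u\cdot\nu(x)\big)\nu(x)\qquad\text{and}\qquad u+(e-1)\big(u\cdot\nu(x')\big)\nu(x')
\]
are parallel. For a chord of length $l$, this gives $1-e^{-1}=e-1+O(l)$, which fails when $l$ is small.
\end{remark}

\subsection{Circular billiard}

Let $C$ be the unit ball, and let $K$ be the concentric ball of radius $R>1$. At $x\in\partial C$, the reverse Funk metric is
\[
F(x,v)=\frac{\sqrt{(x\cdot v)^2+(R^2-1)|v|^2}-x\cdot v}{R^2-1}.
\]
If $\phi$ is the angle between $v$ and $\nu$, its law is
\begin{equation}\label{eq:ball}
\Delta(x,v)=\varrho(\phi)\,\sigma_xv,\qquad
\varrho(\phi)=\frac{\sqrt{R^2-\sin^2\phi}-\cos\phi}{\sqrt{R^2-\sin^2\phi}+\cos\phi}.
\end{equation}
The coefficient of restitution at normal incidence is $(R-1)/(R+1)$, so it can take any value in $(0,1)$. The Funk law is obtained by replacing $\varrho$ with $1/\varrho$.

Call a law \emph{isotropic} if $\Delta(x,v)=\Delta_0(\nu(x),v)$, where $\Delta_0(g\nu,gv)=g\Delta_0(\nu,v)$ for all $g\in O(n)$. This is the natural symmetry of a wall made of a uniform isotropic material.

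\begin{corollary}
An isotropic impact law is variational if and only if either $\Delta(x,v)=\sigma_xv$, or $C$ is a ball and $\Delta(x,v)=\varrho(\phi)^{\pm1}\sigma_xv$, with $\varrho$ as in \eqref{eq:ball} for some $R>1$.
\end{corollary}

\begin{proof}
These laws are variational by Theorem~\ref{thm:main}. Conversely, let $\Delta$ be isotropic and variational, and let $g\in O(n)$ fix $\nu(x)$. Since $\dd\nu$ is invertible, $B$ has the same image as $\partial_\nu\Delta_0$. Hence $g$ carries the solutions of \eqref{eq:system} at $(x,v)$ onto those at $(x,gv)$. By Lemma~\ref{lem:unique} and continuity, $\omega(x,gv)=g\,\omega(x,v)$. So $F(x,gv)/F(x,v)$ is independent of $v$, and it equals $1$ at $v=\nu$.

If $\alpha=0$, the norm $F$ is thus invariant under all reflections, and it is a multiple of $|v|$. If $\alpha\neq0$, then $K$ is invariant under every isometry that fixes a normal line of $\partial C$ pointwise. The centroid of $K$ lies on all these lines. Hence $C$ is a ball centred at that point, and then so is $K$.
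\end{proof}

\subsection{Elliptical billiard}

A law \emph{keeps the mirror direction} if $\Delta(x,v)$ is always a positive multiple of $\sigma_xv$. Its motions follow the paths of the ordinary billiard, with different speeds.

\begin{theorem}\label{thm:ellipsoid}
On a strongly convex table $C\subset\RR^n$, $n\geq2$, the rate-independent variational laws that keep the mirror direction are exactly the following:
\begin{enumerate}
\item the laws of the norms $|v|+b\cdot v$, with $|b|<1$;
\item if $C$ is an ellipsoid, the Funk and reverse Funk laws of the larger confocal ellipsoids.
\end{enumerate}
In the reverse Funk case the speed drops at every impact. In particular, $C$ carries a dissipative variational law that keeps the mirror direction if and only if $C$ is an ellipsoid.
\end{theorem}

The mirror property of the norms in the first item is due to Radnovi\'c and Tabachnikov; see \cite{AK}. The link between elliptical billiards and the hyperbolic metric of a confocal ellipsoid is also known \cite{Tabachnikov}. As Glutsyuk and Matveev do for Minkowski billiards \cite{GM}, we turn the reflection law into symmetries of a convex body. We then use a theorem of Soci\'e-M\'ethou \cite{SM}: \emph{a strongly convex body whose group of projective automorphisms is not compact is an ellipsoid}.

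\begin{proof}
By \eqref{eq:Flaw}, the law of $F$ keeps the mirror direction exactly when the $v$-derivative of $F(x,v)-F(x,\sigma_xv)$ vanishes on $T_x$. By homogeneity, this means that
\begin{equation}\label{eq:mirror}
F(x,v)-F(x,\sigma_xv)=2\chi(x)\,v\cdot\nu
\end{equation}
for some function $\chi$ on $\partial C$.

For a Minkowski norm, \eqref{eq:mirror} says that $F\circ g-F$ is linear for every reflection $g$, and hence for every $g\in O(n)$. Averaging over $O(n)$ shows that $F$ is a multiple of $|v|+b\cdot v$. Conversely, these norms satisfy \eqref{eq:mirror}.

Since $v\mapsto-v$ only changes the sign of $\chi$, it remains to consider $F=F_K$. In homogeneous coordinates centred at $x$, the cone over $K$ is $\{(v,w):F(x,v)\leq w\}$. Equation \eqref{eq:mirror} says that this cone is invariant under the linear reflection
\[
(v,w)\longmapsto(\sigma_xv,\;w-2\chi\,v\cdot\nu).
\]
The fixed hyperplane of this reflection represents $x+T_x$, and its $(-1)$-eigenvector is $(\nu,\chi)$.

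Suppose that the group of projective automorphisms of $K$ were compact. By averaging, these reflections would have a common fixed vector in the open cone. Then all tangent hyperplanes of $C$ would pass through one point of $K$. This is impossible, since two of them are parallel. So $K$ is an ellipsoid, and we choose the origin so that $K=\{y:y\cdot A^{-1}y\leq1\}$.

The reflection preserves the cone over this ellipsoid exactly when its $(-1)$-eigenvector is the pole of its fixed hyperplane. Let $h$ be the support function of $C$, so that $h(\nu)=x\cdot\nu$ and $x=\nabla h(\nu)$. In homogeneous coordinates centred at the origin, the eigenvector is $(\nu+\chi x,\chi)$ and the pole is $(A\nu,h)$. The condition is therefore
\begin{equation}\label{eq:pole}
A\nu=h\,\nabla h+\lambda\nu,\qquad h=\lambda\chi,
\end{equation}
for some $\lambda=\lambda(\nu)\neq0$.

By \eqref{eq:pole}, the function $\nu\cdot A\nu-h(\nu)^2$ has zero derivative along the unit sphere, and it equals $\lambda$ there. So $\lambda$ is constant and $h(\nu)^2=\nu\cdot(A-\lambda I)\nu$. Since $h(\nu)+h(-\nu)>0$, we have $h>0$. Thus $C$ is an ellipsoid confocal with $K$, and $\lambda>0$ because $C\subset\operatorname{int}K$.

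Conversely, such a confocal pair satisfies \eqref{eq:pole} with $\chi=h/\lambda>0$. For the reverse Funk metric $\chi$ is then negative, so that $|v^+|/|v^-|=F(x,v^-)/F(x,\sigma_xv^-)<1$.
\end{proof}

\section{Relation with hybrid contact systems}\label{sec:hybrid}

The dissipative laws give new examples of the simple hybrid Herglotz systems defined in \cite{LCL}, on an open subset of phase space. Let $\gamma>0$, and let $h_K$ be the support function of $K$. The unit ball of the reverse Funk metric at $q$ is $q-K$, so its dual norm is
\[
P(q,p)=p\cdot q+h_K(-p).
\]
The Legendre transform of \eqref{eq:Lfunk} satisfies $P=\gamma F/(F+\gamma)$. It is a diffeomorphism onto the open set $\{0<P<\gamma\}$, and the contact Hamiltonian is
\[
H(q,p,z)=-\gamma P-\gamma^2\log\Big(1-\frac P\gamma\Big)+\gamma z .
\]
The impact map fixes $q$ and $z$, and it sends $p$ to the other point of $p+\RR\nu$ with the same value of $P$. It preserves $H$ and the restriction of the contact form $\dd z-p\cdot\dd q$ to the switching surface. Along every motion, $H$ decays like $e^{-\gamma t}$, exactly as in the elastic billiard with friction.

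Thus the preservation of the contact energy at impacts does not force them to be elastic. On an ellipsoid, with $K$ confocal, it is compatible with a loss of kinetic energy at every collision.

\section{Conclusions and future work}\label{sec:end}

We have classified the rate-independent impact laws that the nonsmooth Herglotz principle yields for admissible Lagrangians, on strongly convex tables with free or linearly damped flights. Besides the Minkowski reflections, there is one accelerating law and one dissipative law for each strongly convex body surrounding the table. Newton's inelastic law is not among them, and the circular and elliptical billiards are singled out by the laws they carry.

The following questions are not covered by our results.
\begin{itemize}
\item Which laws with a speed-dependent coefficient of restitution are variational? Homogeneity is used already in Lemma~\ref{lem:helm}.
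\item What is the classification when the flights are geodesics of a curved metric, or are subject to a potential force?
\item Do further laws appear for indefinite Lagrangians, or for tables with flat pieces?
\end{itemize}

\end{document}
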